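# The Optimal Distortion of Coherent Embeddings of Continuous-Time Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic network embedding is coherent if similar behaviour leads to nearby positions. We study the converse: when two trajectories merge, have the behaviours merged? Suppose that the differences between nodes lie, at each time, in a $k$-dimensional subspace, $k\ge2$, which turns through a total angle $L$. We bound the worst-case factor by which a coherent $d$-dimensional embedding must shrink some such difference. This factor is infinite for $d\le k$, of order $L$ for $d=k+1$, and $L^{1/2+d^{-\Theta(d)}}$ for large fixed $d$. Keeping it bounded requires dimension of order $kL$. The lower bounds hold for all embeddings, linear or not, and the upper bounds are attained by projecting intensity profiles onto a single subspace. The least-squares subspace used by Intensity Profile Projection can fail in every dimension. We construct a replacement and show that it can be learned from Poisson data.

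## 1 Introduction

An embedding of a dynamic network is usually read from the picture back to the data. Two bundles of trajectories come together, and the analyst concludes that two groups have started to behave alike. Modell et al. [1] make an inference of this kind with their method, Intensity Profile Projection (IPP): two school classes merge in the embedding, which suggests a joint lesson.

Their method is *structurally* and *temporally coherent*, meaning that equal behaviour gives equal positions, across nodes and across time. The inference above needs the opposite implication, which we call *faithfulness*. Coherence alone cannot supply it, since sending every node to the origin is coherent.

In this paper, we ask how faithful a coherent embedding can be. The answer has three parts.

1. The cost is governed by the total angle $L$ through which the network's structure turns. Even at fixed instantaneous rank, some difference between nodes may have to be shrunk by a factor of order $\sqrt{L/d}$.
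2. Our lower bounds apply to arbitrary nonlinear methods, while our upper bounds use only a fixed orthogonal projection. This supports the design of IPP, although its subspace must be chosen differently.
3. Continuous time carries an extra cost. For $N$ snapshots, a factor of order $\sqrt N$ is achievable in $k+1$ dimensions. For a continuous path, no fixed dimension achieves $\sqrt L$, and the excess in the exponent decays factorially in $d$.

**Related work.** Coherence was established for unfolded spectral embedding by Gallagher et al. [2]. Davis et al. [3] extend it to a broad class of methods, and observe empirically that testing power depends on the dimension although stability does not. Dalla Riva [4] notes that unfolded methods fit a static subspace to one that may be moving, and studies holonomy as an obstacle to alignment. Corneck et al. [5] use smooth subspace motion as an assumption for estimation. We know of no earlier bounds on the distortion forced by coherence.

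Maximising the shortest projected unit secant was proposed by Broomhead and Kirby [6]. Related objectives for finitely many matrices, based on traces or volumes, are studied in [7, 8]. The standard guarantees come from random projection [9], and here a union bound gives $L^{1/2+1/(d-k)}$ up to logarithms. We reduce the excess $1/(d-k)$ to $d^{-\Theta(d)}$ and prove a lower bound of the same form. Matoušek [10] obtained topological distortion bounds in fixed dimension for finite metric spaces.

Our auxiliary bound for snapshots adapts Ball's complex plank theorem [11], following Ortega-Moreno's proof [12]. Redrawing only where a random construction fails is familiar from the algorithmic local lemma [13], and linearising Lipschitz maps by differentiation is classical [14]. The main new ingredients are Lemma 4 and Propositions 1–3 of the appendix.

## 2 Faithful projection

**Data.** As in [1], each pair $i<j$ of $n$ nodes interacts according to an independent Poisson process on $[0,1]$ with intensity $\lambda_{ij}(t)$. These are the off-diagonal entries of a symmetric, non-negative matrix $\Lambda(t)$, which is Lipschitz in $t$. Its rows $\Lambda_i(t)$ are the *intensity profiles*, and we call the differences $\Lambda_i(t)-\Lambda_j(t)$ *contrasts*.

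**Model.** We measure the distance between $k$-dimensional subspaces by their largest principal angle. A *$(k,L)$-path* is a continuous family $E(t)$ of $k$-dimensional subspaces whose length in this metric is at most $L$. A network has *type $(k,L)$* if, for some $(k,L)$-path, every contrast at time $t$ lies in $E(t)$.

For example, the contrasts of a mixed-membership block model with $K$ communities span at most $K-1$ dimensions. Those of a two-community model with varying sociabilities, $\lambda_{ij}=c+b_i+b_j+z_iz_j$, span at most two.

**Distortion.** Write $|\cdot|$ for the Euclidean norm. Trajectories $X_1,\dots,X_n:[0,1]\to\mathbb R^d$ have *distortion at most $D$*, where $D\ge1$, if for all $i,j,s,t$,

$$
\begin{aligned}
|X_i(t)-X_j(t)|&\le|\Lambda_i(t)-\Lambda_j(t)| &&\text{(structural coherence)},\\
|X_i(s)-X_i(t)|&\le|\Lambda_i(s)-\Lambda_i(t)| &&\text{(temporal coherence)},\\
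|X_i(t)-X_j(t)|&\ge D^{-1}|\Lambda_i(t)-\Lambda_j(t)| &&\text{(faithfulness)}.
\end{aligned}
$$

The constant one in the first two lines fixes the scale. Every *projection* $X_i(t)=U^\top\Lambda_i(t)$, where $U$ has orthonormal columns, satisfies both. Population IPP takes $U$ to contain the leading $d$ eigenvectors of $\Sigma=\int_0^1\Lambda^2(t)\,dt$. This weights each direction by how long it is in use, so a short episode can be lost.

**Lemma 1.** *For every $d$, there are arbitrarily large networks of type $(1,2)$ with the following properties. At some time, the network consists of two equal communities with no interaction between them, and $d$-dimensional population IPP places all nodes at one point. However, a one-dimensional projection has distortion at most $2$.*

The proof is in Appendix A.

**Procedure.** We keep the three stages of [1] and change the second. Let $\delta>0$ be a tolerance.

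1. **Intensity estimation.** Split the events into two sets by fair coin tosses. From each, form a histogram estimate with $M$ equal bins and double it, giving $\hat\Lambda'$ and $\hat\Lambda''$.
2. **Subspace learning.** In each bin, subtract the mean row from the rows of $\hat\Lambda'$, and compute the leading $k$-dimensional right singular subspace. Keep the first subspace, and then each one at angle more than $4\delta$ from the last one kept. Join these by shortest paths, and choose $U$ to have small distortion along the resulting path.
3. **Projection.** Return $\hat X_i(t)=U^\top\hat\Lambda''_i(t)$.

### 2.1 Subspace learning

Choosing $U$ amounts to finding a $d\times n$ matrix $G$ of small norm with $|Gx|\ge1$ for every unit vector $x$ along the path. A Gaussian matrix succeeds for most $x$. Its failures span a space of small dimension, on which we can afford to add a much larger Gaussian matrix.

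This repair can damage vectors which have a small component in that space. We protect them with a few additional rows before each repair. Algorithm 1 gives the outline, and Appendix C.1 gives the parameters.

> **Algorithm 1: Subspace learning by successive repair**
>
> **Input:** a fine net $\Gamma$ of the unit vectors along the path, and gains $s_1\le\dots\le s_J$.
>
> Start with the $r\times n$ zero matrix $H$. For $j=1,\dots,J$:
>
> 1. If $j=1$, let $W$ be the span of a coarse net. Otherwise, enlarge the span of the last round's failures to a space $W$, while building a block $F_j$ of $k+5$ new rows. Stop when every $x\in\Gamma$ whose component in $W$ is neither large nor negligible has $|F_jx|\ge1$.
> 2. Add to $H$ a Gaussian matrix of scale $s_j$ acting on $W$.
> 3. Record as failures the vectors with a large component in $W$ for which $|Hx|$ is small.
>
> **Output:** an orthonormal basis $U$ for the span of the rows of $H,F_2,\dots,F_J$.

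Each round raises the failure rate to a power of order $r/k$, and uses only $k+5$ new rows. This is the source of the factorial rate.

## 3 Distortion theory

For each network, take the infimum of the distortion over all $d$-dimensional embeddings. These may depend on the whole of $\Lambda$ in any way. Let $\Delta(k,d,L)$ be the supremum of this quantity over all networks of type $(k,L)$, of any size.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if the reverse also holds. Subscripts list the parameters on which $C$ may depend. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $P_W$ is the orthogonal projection onto $W$.

**Theorem 1.** *Let $k\ge2$ and $L\ge4$.*

*(a) If $d\le k$, then $\Delta(k,d,L)=\infty$.*

*(b) If $d=k+1$, then $\Delta(k,d,L)\asymp_k L$.*

*(c) For every $d>k$,*
$$
L^{\frac12+\frac1{6(d-k)!}}\ \lesssim_{k,d}\ \Delta(k,d,L)\ \lesssim_{k,d}\ L^{\frac12+\alpha(k,d)},
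$$
*where $\alpha(k,d)\le1/2$, and $\alpha(k,d)\le d^{-(1-o(1))d/(k+5)}$ as $d\to\infty$ with $k$ fixed.*

*(d) For every $d$, we have $\Delta(k,d,L)\ge\sqrt{kL/(4d)}$. If $d\ge C(k+\log L)$ for a sufficiently large absolute constant $C$, then*
$$
\Delta(k,d,L)\asymp\max\{1,\sqrt{kL/d}\}.
$$

*All the upper bounds are attained by projections.*

The proof is in Appendix B. Absorbing the constants in part (c) gives a simpler statement.

**Corollary 1.** *Fix $k\ge2$. For all sufficiently large $d$, and all $L$ sufficiently large in terms of $d$,*
$$
L^{1/2+d^{-d}}\ \le\ \Delta(k,d,L)\ \le\ L^{1/2+d^{-d/(k+6)}}.
$$

### 3.1 A dimension–distortion trade-off

Each snapshot, taken alone, embeds isometrically in $\mathbb R^k$. The whole of $\Delta$ is therefore the cost of temporal coherence. By part (d), guaranteeing distortion $D$ requires
$$
dD^2\ge kL/4,
$$
and this is sharp up to a constant once $d\ge C(k+\log L)$. Thus the dimension must grow with the accumulated change in the network, even if its rank stays fixed.

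The extra cost in part (c) comes from motion on many scales. A path can force a projection to stretch one direction greatly. Tiny oscillations in that direction then add little length, but sweep out long lines in the embedding and use up one of its dimensions. Repeating this at smaller scales uses up all of them.

## 4 Estimation theory

We now return to the procedure of Section 2, with $d,M\le n$, applied to a network of type $(k,L)$. Let $D$ be an upper bound from Theorem 1 for the parameters $(k,d,2L)$. Use the corresponding construction of $U$, and set $\delta=1/(10D)$.

**Assumption 1 (Regular intensities).** The entries of $\Lambda$ are at most $\lambda_{\max}$ and have Lipschitz constant $L_\lambda$.

**Assumption 2 (Visible contrasts).** For all $t$, the $k$th singular value of $(I-n^{-1}\mathbf 1\mathbf 1^\top)\Lambda(t)$ is at least $CDe_n$, where $C$ is a sufficiently large absolute constant and
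$$
e_n=nL_\lambda/M+\sqrt{Mn\lambda_{\max}\log n}+M\log n+\lambda_{\max}.
$$

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-1/n$, the trajectories $X_i(t)=U^\top\Lambda_i(t)$ have distortion at most $2D$, and*
$$
\max_i\sup_t|\hat X_i(t)-X_i(t)|\lesssim\frac{\sqrt n\,L_\lambda}{M}+\sqrt{dM\lambda_{\max}\log n}+\sqrt d\,M\|U\|_{2,\infty}\log n+\lambda_{\max}.
$$

Here $\|U\|_{2,\infty}\le1$ is the largest row norm. The proof is in Appendix D.

As an illustration, fix $L,d,\lambda_{\max}$ and $L_\lambda$, suppose that the singular value in Assumption 2 is of order $n$, and take $M\asymp n^{1/4}$. The error is $O(n^{1/4}\log n)$, while a contrast of order $\sqrt n$ retains length of order $\sqrt n/D$. For large $n$, such communities never appear to merge.

## 5 Discussion

Reading a merger of trajectories as a merger of behaviours requires a guarantee beyond coherence. We have determined its worst-case cost up to constants for $d=k+1$ and for $d\ge C(k+\log L)$. For large fixed $d$, we have shown that the excess exponent is $d^{-cd}$, but the value of $c$ is only located asymptotically between $1/(k+5)$ and $1$. We have not optimised the constants in Algorithm 1, and its advantage over random projection is asymptotic.

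The lower bounds for nonlinear embeddings use a compactness argument. They give no control of $n$ or $L_\lambda$, and involve contrasts of very different sizes. Nonlinear methods may do better if faithfulness is required only above a fixed resolution. For $k=1$, our proofs give all the bounds of Theorem 1 for projections, but we make no lower-bound claim for nonlinear embeddings.

# Appendix

## A Proof of Lemma 1

Let $n\ge d+2$ be a power of two. Choose $h_0,\dots,h_d\in\{\pm1\}^n$ orthogonal to each other and to $\mathbf 1$. For small $\epsilon>0$, put $z_0=h_0$ and $z_a=(h_1+\epsilon h_a)/2$ for $1\le a\le d$. Let $f_0,\dots,f_d$ be tent functions of height one with disjoint supports, in that order, and set
$$
\Lambda(t)=\mathbf 1\mathbf 1^\top+\sum_{a=0}^d f_a(t)z_az_a^\top .
$$
A line visiting the spans of $z_0,\dots,z_d$ in turn travels at most $\pi/2+O(d\epsilon)\le2$, so the network has type $(1,2)$. Projection onto $h_0+h_1$ has distortion tending to $\sqrt2$ as $\epsilon\to0$.

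On the other hand,
$$
\Sigma=n\mathbf 1\mathbf 1^\top+\sum_{a=0}^d\Big(\int f_a^2\Big)|z_a|^2z_az_a^\top .
$$
The vector $h_0$ has eigenvalue $n^2\int f_0^2$. There are $d+1$ other positive eigenvalues, which do not depend on $f_0$. If the support of $f_0$ is short enough, the leading $d$ eigenvectors are therefore orthogonal to $h_0$. At the peak of $f_0$, the profiles are $\mathbf 1\pm h_0$, and they all have the same image. ∎

## B Proof of Theorem 1

### B.1 Prerequisites

The largest principal angle between two subspaces of equal dimension is the angular Hausdorff distance between their unit spheres. Rotating their principal vectors joins them by a path of exactly that length, which is at most $\pi/2$.

**Partitions.** Let $L\ge1$ and $0<\epsilon\le1$. The unit vectors along a $(k,L)$-path can be partitioned into at most
$$
C^kL\epsilon^{-k}\tag{1}
$$
cells of diameter at most $\epsilon$. Indeed, take $\lceil4L/\epsilon\rceil$ subspaces which approximate the path to within $\epsilon/4$, and an $\epsilon/4$-net of the $(k-1)$-dimensional unit sphere of each. The same bound holds for any subset. We call this a *partition at scale $\epsilon$*.

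We also need to control a Gaussian matrix which is revealed in adaptively chosen directions.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\mathbb R^m$, $m\ge3$. Let $u_1,\dots,u_n\in\mathbb R^n$ be mutually orthogonal, each of norm zero or one, with $u_i$ determined by $\xi_1,\dots,\xi_{i-1}$. Put $A_p=\sum_{i\le p}\xi_iu_i^\top$ and $P_p=\sum_{i\le p}u_iu_i^\top$. For fixed $v\in\mathbb R^n$ and $a,h,\ell>0$:*

*(i) $\mathbb P\{|P_pv|\ge h\text{ and }|A_pv|\le a\text{ for some }p\}\lesssim_m(a/h)^{m-2}$;*

*(ii) $\mathbb P\{|A_nv|>\ell|v|\}\le2m\,e^{-\ell^2/(2m)}$;*

*(iii) $\mathbb E\|A_n\|_F^2=m\,\mathbb E\operatorname{rank}P_n$.*

*Proof.* Realise the $\xi_i$ as unit-time increments of a Brownian motion $\beta$ in $\mathbb R^m$. The coordinates of the martingale $\int_0^t\langle u_{\lceil s\rceil},v\rangle\,d\beta(s)$ have equal quadratic variations and zero covariations. By the Dambis–Dubins–Schwarz theorem [15, Chapter 18], it is a time-changed Brownian motion $B$, possibly on an enlarged probability space. Thus $A_pv=B(|P_pv|^2)$ for all $p$.

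Brownian motion started at $z$ ever visits the ball of radius $a$ about zero with probability $\min\{1,(a/|z|)^{m-2}\}$. Applying this at time $h^2$ bounds the probability in (i) by $(a/h)^{m-2}\mathbb E|\xi_1|^{2-m}$, and this expectation is finite. Part (ii) is the Gaussian maximal inequality, applied to each coordinate of $B$ on $[0,|v|^2]$. Part (iii) holds because $\|A_n\|_F^2=\sum_i|\xi_i|^2|u_i|^2$ and $\xi_i$ is independent of $u_i$. ∎

### B.2 Setup

For a path $E$ in $\mathbb R^n$, define
$$
D_d(E)=\inf\{\|G\|:G\in\mathbb R^{d\times n},\ |Gx|\ge|x|\text{ for all }t\text{ and }x\in E(t)\},
$$
with $\inf\emptyset=\infty$. Let $\Delta^{\rm lin}(k,d,L)$ be its supremum over all $(k,L)$-paths.

If $U$ is an orthonormal basis for a space containing the rows of $G$, then $|Gx|\le\|G\|\,|U^\top x|$. Hence projections give
$$
\Delta(k,d,L)\le\Delta^{\rm lin}(k,d,L).\tag{2}
$$

Write $\mathbb R\oplus E$ for the path obtained by adjoining a fixed unit vector $e_0$ orthogonal to $\mathbb R^n$.

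**Lemma 3.** *We have $D_{d+1}(\mathbb R\oplus E)\ge D_d(E)$. Consequently, $\Delta^{\rm lin}(k+1,d+1,L)\ge\Delta^{\rm lin}(k,d,L)$.*

*Proof.* Let $G$ be feasible for $\mathbb R\oplus E$, and let $Q$ project onto the $d$-dimensional space $(Ge_0)^\perp$. For $x\in E(t)$,
$$
|QGx|=\min_c|G(x+ce_0)|\ge|x|,
$$
and $\|QG\|\le\|G\|$. ∎

### B.3 Technical propositions

The following propositions are proved in Appendix C. The first analyses Algorithm 1.

**Proposition 1.** *Let $k,J\ge1$ and $r\ge5k+16$ be integers, and let $d\ge r+(J-1)(k+5)$. For $L\ge1$,*
$$
\Delta^{\rm lin}(k,d,L)\lesssim_{k,r,J}L^{1/2+\alpha},\qquad\alpha=\frac1{2(k+4)}\left(\frac{4(k+4)}{r-k}\right)^{J}.
$$

The second gives the lower bound for a moving line.

**Proposition 2.** *Let $a_1=0$ and $a_m=(m-1)(a_{m-1}+2)$. For $m\ge2$ and $L\ge1$,*
$$
\Delta^{\rm lin}(1,m,L)\gtrsim_mL^{1/2+1/a_m}.
$$

The third transfers lower bounds from linear maps to arbitrary embeddings.

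**Proposition 3.** *For $k,d\ge1$ and $L'>L$, we have $\Delta(k+1,d+1,L')\ge\Delta^{\rm lin}(k,d,L)$.*

The last treats the smallest and largest dimensions by known methods.

**Proposition 4.** *Let $k,L\ge1$. Then $\Delta^{\rm lin}(k,k+1,L)\lesssim_kL$. If $d\ge C(k+\log L)$, then $\Delta^{\rm lin}(k,d,L)\lesssim1+\sqrt{kL/d}$.*

### B.4 Combining the bounds

The upper bounds follow from (2) and Propositions 1 and 4. Proposition 4 allows $\alpha(k,d)=1/2$ for every $d>k$. For large $d$, take
$$
r=\lceil d/\log d\rceil,\qquad J=1+\lfloor(d-r)/(k+5)\rfloor
$$
in Proposition 1. This gives $\log(1/\alpha)=(1-o(1))\,d\log d/(k+5)$.

For the lower bounds, put $L_0=4L/5>\pi$. For $d\ge k$, Proposition 3 and Lemma 3 give
$$
\Delta(k,d,L)\ge\Delta^{\rm lin}(k-1,d-1,L_0)\ge\Delta^{\rm lin}(1,d-k+1,L_0).\tag{3}
$$
A line rotating through angle $\pi$ in a plane meets the kernel of every linear functional. So $\Delta^{\rm lin}(1,1,L_0)=\infty$, and (a) follows because $\Delta$ is non-increasing in $d$.

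The recursion in Proposition 2 gives $a_2=2$ and
$$
a_m=2(m-1)!\sum_{j=0}^{m-2}\frac1{j!}\le6(m-1)!.
$$
With (3), this proves the lower bounds in (b) and (c).

For (d), we may assume $d>k$. A $(k-1,L_0)$-path can visit $\lfloor2L_0/\pi\rfloor+1\ge L/2$ mutually orthogonal subspaces. Any feasible $G$ with $d-1$ rows then satisfies
$$
d\|G\|^2\ge\|G\|_F^2\ge(k-1)L/2\ge kL/4.
$$
The first inequality in (3), together with $\Delta\ge1$, completes the proof. ∎

## C Proofs of the technical propositions

### C.1 Proof of Proposition 1

In this section, constants may depend on $k,r,J$, and $o(\cdot)$ refers to $L\to\infty$. Bounded $L$ is covered by Proposition 4, so we take $L$ large. Put
$$
\ell=\log L,\qquad\kappa=k+4,\qquad g=\frac{r-k}{4\kappa}\ge1,\qquad s_j=L^{\alpha g^{j-1}}.
$$
Since $\alpha=1/(2\kappa g^J)$, we have
$$
s_{j+1}^{2\kappa}=s_j^{(r-k)/2},\qquad s_{J+1}^{2\kappa}=L.\tag{4}
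$$
Every fixed power of $\ell$ is $o(s_1)$.

Partition the unit vectors along the path at scale $L^{-2}$, and let $\Gamma$ contain one point from each cell. It is enough to find $G$ with $\|G\|\lesssim L^{1/2+\alpha}$ and $|Gx|\ge1$ on $\Gamma$, because $2G$ is then feasible for the whole path. The size of $\Gamma$ is polynomial in $L$. Hence the bound in Lemma 2(ii) remains $o(1)$ after a union bound over all points and pairs of points in $\Gamma$.

We first show how to protect the vectors which a repair could damage.

**Lemma 4.** *Let $s\ge s_1$ and $\tau=1/(s\ell^2)$, and let $V$ be a subspace with $\dim V\le Ls^{-2\kappa}$. There are a subspace $W\supseteq V$ and a matrix $F$ with $k+5$ rows such that $\dim W\le2Ls^{-2\kappa}$, $\|F\|\lesssim\sqrt L$, and*
$$
|Fx|\ge1\quad\text{for every }x\in\Gamma\text{ with }\tau<|P_Wx|<1/2.
$$

*Proof.* Put $\sigma=s^\kappa$. Partition $\Gamma$ at scale $1/(\sigma\ell)$, and choose a representative in each cell. Start with $W=V$ and $F=\sigma\sum_i\xi_iu_i^\top$, where the $u_i$ are an orthonormal basis of $V$ and the $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^{k+5}$.

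While some representative $y$ satisfies
$$
y\notin W,\qquad|P_Wy|\ge\tau/2,\qquad|Fy|<2,\tag{5}
$$
select the first such $y$ in a fixed ordering. Let $u$ be the unit vector in the direction of $y-P_Wy$. Replace $W$ by $W+\mathbb Ru$ and $F$ by $F+\sigma\xi u^\top$, with a fresh Gaussian vector $\xi$. Now $y\in W$, so no representative is selected twice and the process stops.

Lemma 2 applies to $F/\sigma$, with $u_i=0$ after stopping. By part (i), a given representative is ever selected with probability $\lesssim(\sigma\tau)^{-(k+3)}$. By (1), the expected number selected is
$$
\lesssim L(\sigma\ell)^k(\sigma\tau)^{-(k+3)}=L\ell^{3k+6}s^{-2\kappa-1}=o(Ls^{-2\kappa}).
$$
Markov's inequality gives $\dim W\le2Ls^{-2\kappa}$ with probability $1-o(1)$. By part (iii), $\mathbb E\|F\|_F^2\le2(k+5)L$, so $\|F\|_F^2\le4(k+5)L$ with probability at least $1/2$. By part (ii), with probability $1-o(1)$ we have $|F(x-x')|\le1$ whenever $x$ and $x'$ share a cell. Fix an outcome with all three properties.

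Let $x\in\Gamma$ satisfy $\tau<|P_Wx|<1/2$, and let $y$ represent its cell. Since $|x-y|\le1/(\sigma\ell)\le\tau/2$, we have $\tau/2\le|P_Wy|<1$. The first two conditions in (5) therefore hold. The process has stopped, so $|Fy|\ge2$, and hence $|Fx|\ge1$. ∎

**Construction.** Set $H_0=0$ and $\tau_j=1/(s_j\ell^2)$. For $j=1,\dots,J$, we construct an $r\times n$ matrix $H_j$ and a subspace $V_j$ with
$$
\dim V_j<Ls_{j+1}^{-2\kappa}.\tag{6}
$$

For $j=1$, let $W_1$ be spanned by one point from each cell of a partition of $\Gamma$ at scale $1/2$. Then $\dim W_1\lesssim L$ and $|P_{W_1}x|\ge1/2$ on $\Gamma$. For $j\ge2$, obtain $W_j$ and $F_j$ from Lemma 4 with $s=s_j$ and $V=V_{j-1}$. Write $P_j=P_{W_j}$.

Partition $\Gamma$ at scale $\tau_j$. In each cell which contains a point $y$ with $|P_jy|\ge1/2$, mark one such point. Draw a fresh standard Gaussian $r\times n$ matrix $Z_j$ and put
$$
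H_j=H_{j-1}+s_jZ_jP_j.
$$
A marked point $y$ *fails* if $|H_jy|<3$. Let $V_j$ be the span of the failures.

With the earlier choices fixed, $H_jy$ is Gaussian with covariance at least $(s_j^2/4)I_r$. It therefore fails with probability $\lesssim s_j^{-r}$. By (1) and (4), the expected number of failures is
$$
\lesssim L\ell^{2k}s_j^{k-r}=o(Ls_{j+1}^{-2\kappa}).
$$
By Markov's inequality and Lemma 2(ii), we can fix $Z_j$ so that (6) holds and
$$
\|Z_jP_j\|_F^2\le2r\dim W_j,\qquad|Z_jP_jv|\le\ell|P_jv|\quad\text{for all }v\in\Gamma\cup(\Gamma-\Gamma).\tag{7}
$$
Applying (7) in rounds $1,\dots,j$ shows that $H_j$ varies by at most $j\ell s_j\tau_j=j/\ell\le1$ on each cell of the current partition.

**Verification.** We claim that after round $j$, every $x\in\Gamma$ satisfies at least one of the following:

- (A) $|F_ix|\ge1$ for some $2\le i\le j$;
- (B) $|H_jx|\ge2-j/\ell$;
- (C) $\operatorname{dist}(x,V_j)\le1/2$.

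If $|P_jx|\ge1/2$, the cell of $x$ has a marked point. If that point fails then (C) holds, and otherwise $|H_jx|\ge2$. This covers every $x$ when $j=1$.

If $\tau_j<|P_jx|<1/2$, then (A) holds by Lemma 4.

If $|P_jx|\le\tau_j$, then (C) did not hold after round $j-1$, because $V_{j-1}\subseteq W_j$. So (A) or (B) held. Property (A) persists, and so does (B), since (7) gives $|(H_j-H_{j-1})x|\le s_j\ell\tau_j=1/\ell$. This proves the claim.

By (4) and (6), $V_J=\{0\}$, so (C) is impossible after round $J$. Stack $H_J,F_2,\dots,F_J$ to form $G$, which has $r+(J-1)(k+5)$ rows. Then $|Gx|\ge1$ on $\Gamma$, and
$$
\|G\|\lesssim s_1\sqrt L+\sum_{j=2}^J\Big(\sqrt L+s_j\sqrt{Ls_j^{-2\kappa}}\Big)\lesssim L^{1/2+\alpha}.\qquad∎
$$

### C.2 Proof of Proposition 2

We prove the following by induction on $m\ge1$.

**Claim.** *There is $C_m\ge1$ such that, for every $K\ge1$, some Euclidean unit sphere contains a curve $\gamma$ of length at most $\mu=C_mK^{a_m}$ with this property: every linear map $G$ into $\mathbb R^m$ with $|Gx|\ge1$ on $\gamma$ has $\|G\|_F>K\sqrt\mu$.*

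For $L\ge C_m$, the proposition follows by choosing $K$ so that $\mu=L$, taking the path of lines through $\gamma$, and using $\|G\|\ge\|G\|_F/\sqrt m$. For smaller $L$, it follows from $\Delta^{\rm lin}\ge1$.

For $m=1$, take a great circle and $C_1=2\pi$. Every linear functional vanishes somewhere on it, so the claim holds vacuously.

Let $m\ge2$. Take the curve $\gamma\subset\mathbb R^N$ and the number $\mu$ given by the claim for $m-1$, with a parameter $K'\ge2$ to be chosen. Put
$$
\rho=K'\sqrt\mu/2\ge\sqrt\mu,\qquad p=\lceil\rho^{2(m-1)}/\mu\rceil,\qquad\epsilon=\frac1{\rho^2\sqrt{m+1}}.
$$
We work in the orthogonal sum of $\mathbb R^{m+1}$, with orthonormal basis $f_0,\dots,f_m$, and $p$ copies of $\mathbb R^N$. The new curve is assembled from four kinds of piece.

1. A curve on the unit sphere of $\mathbb R^{m+1}$ which passes within $\epsilon$ of every point of that sphere. An $\epsilon$-net with $\lesssim_m\epsilon^{-m}$ points has a spanning tree with edges of length $O(\epsilon)$. So this curve can have length $\lesssim_m\epsilon^{1-m}\lesssim_m\rho^{2(m-1)}$.
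2. A copy of $\gamma$ in each copy of $\mathbb R^N$. On each, mark at most $2\rho\mu$ points, so that every point is within $1/(2\rho)$ of a marked one.
3. For each marked $x$ and each $i$, the arc obtained by normalising the segment $\{x+cf_i:|c|\le1/\rho\}$. Its length is at most $2/\rho$.
4. An arc of length $\pi/2$ joining each copy of $\gamma$ to the first piece.

The last three kinds have total length $\lesssim_mp\mu\le2\rho^{2(m-1)}$. Traversing each piece at most twice gives one curve $\gamma^*$ of length at most
$$
\mu^*=B\rho^{2(m-1)},
$$
where $B\ge1$ depends only on $m$.

Suppose that $G$ maps into $\mathbb R^m$ and $|Gx|\ge1$ on $\gamma^*$. Its restriction to $\mathbb R^{m+1}$ has a unit kernel vector, and the first piece passes within $\epsilon$ of that vector. So the restriction has norm at least $1/\epsilon$, and
$$
|Gf_i|\ge\rho^2\quad\text{for some }i.
$$
Let $Q$ project onto the $(m-1)$-dimensional space $(Gf_i)^\perp$.

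Suppose that the restriction of $G$ to some copy of $\mathbb R^N$ has Frobenius norm at most $\rho$. For a marked point $x$ in that copy, the real number $c$ minimising $|Gx+cGf_i|$ satisfies $|c|\le|Gx|/|Gf_i|\le1/\rho$. The normalisation of $x+cf_i$ therefore lies on $\gamma^*$, and
$$
|QGx|=|G(x+cf_i)|\ge|x+cf_i|\ge1.
$$
It follows that $|QGx|\ge1/2$ on the whole of that copy of $\gamma$. But on this copy, $2QG$ has Frobenius norm at most $2\rho=K'\sqrt\mu$, contradicting the induction hypothesis.

Thus all $p$ restrictions have Frobenius norm greater than $\rho$, and
$$
\|G\|_F^2>p\rho^2\ge\rho^{2(m-1)}\frac{K'^2}4=\frac{K'^2}{4B}\,\mu^*.
$$
Choose $K'=2\sqrt B\,K$. Then $\|G\|_F>K\sqrt{\mu^*}$. Moreover, $\rho^2=BK^2C_{m-1}(2\sqrt B\,K)^{a_{m-1}}$, so $\mu^*=C_mK^{(m-1)(a_{m-1}+2)}$ for a constant $C_m\ge1$. This proves the claim. ∎

### C.3 Proof of Proposition 3

Let $E$ be a $(k,L)$-path in $\mathbb R^N$, and let $1\le D<D_d(E)$. We construct a network of type $(k+1,L')$ which has no embedding in $\mathbb R^{d+1}$ with distortion at most $D$.

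Put $\mathcal H=\mathbb R\oplus\mathbb R^N$. Call a pair $(y,y')$ in $\mathcal H$ *admissible* if $y'-y\in\mathbb R\oplus E(t)$ for some $t$.

**A finite obstruction.** We claim that there are a finite set $Y\subset\mathcal H$ and $\eta>0$ for which no map $\varphi:Y\to\mathbb R^{d+1}$ satisfies
$$
\begin{aligned}
|\varphi(y)-\varphi(y')|&\le|y-y'|+\eta&&\text{for all pairs},\\
|\varphi(y)-\varphi(y')|&\ge|y-y'|/D-\eta&&\text{for admissible pairs}.
\end{aligned}\tag{8}
$$

Suppose otherwise. Let $S$ be a countable dense subset of $\bigcup_t(\mathbb R\oplus E(t))$, and let $Y_\infty$ be the rational span of $S$ and a basis of $\mathcal H$. Exhaust $Y_\infty$ by increasing finite sets $Y_j$ containing zero. On $Y_j$, take a map satisfying (8) with $\eta=1/j$, translated to vanish at zero.

A diagonal subsequence converges pointwise on $Y_\infty$. The limit extends to a $1$-Lipschitz map $\varphi$ on $\mathcal H$, and by continuity,
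$$
|\varphi(y+hv)-\varphi(y)|\ge|h||v|/D\qquad(y\in\mathcal H,\ h\in\mathbb R,\ v\in S).
$$
By Rademacher's theorem, $\varphi$ is differentiable at some point. Its derivative $A$ there has $\|A\|\le1$, and $|Av|\ge|v|/D$ on $S$ and hence on its closure. So $D_{d+1}(\mathbb R\oplus E)\le D$, contradicting Lemma 3.

**The network.** For large $n$, identify $\mathcal H$ isometrically with a subspace of $\mathbb R^n$. Send $(1,0)$ to $\mathbf 1/\sqrt n$, and send $\mathbb R^N$ into the orthogonal complement of $\mathbf 1$ and the coordinate vectors $e_1,e_2$. Write $y=y_0\mathbf 1/\sqrt n+y_\perp$. For small $\theta>0$, consider the matrices
$$
\Lambda=2\,\mathbf 1\mathbf 1^\top+TP_{E(t)}T^\top+\theta(b\mathbf 1^\top+\mathbf 1b^\top),\qquad T=I+\theta e_2w^\top,\tag{9}
$$
where $w\in E(t)$ and $b\in\mathbb R^n$. Since $T\mathbf 1=\mathbf 1$, their contrasts lie in the $(k+1)$-dimensional space $T(\mathbb R\mathbf 1+E(t))$.

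Traverse $E$ at constant speed with $w=b=0$. For each admissible ordered pair $(y,y')$ in $Y$, including those with $y=y'$, pause at a time at which $y'_\perp-y_\perp\in E(t)$. During the pause, move $(w,b)$ linearly to
$$
w=y'_\perp-y_\perp,\qquad b=y_\perp+q,\qquad\text{where }q=(y_0e_1+y_0'e_2)/\sqrt n,
$$
and back. Rescale time to $[0,1]$, and let $t_{yy'}$ be the turning point of this excursion.

The resulting intensities are Lipschitz and at least $1-O(\theta)$. The finitely many excursions add length $O(\theta)$ to the path. So the network has type $(k+1,L')$ for small $\theta$.

We have $T^\top e_1=e_1$, $T^\top e_2=e_2+\theta w$, and $P_{E(t)}e_1=P_{E(t)}e_2=0$. Substituting in (9) gives
$$
\begin{aligned}
\Lambda_1(t_{yy'})&=2\,\mathbf 1+\theta(y+q),\\
\Lambda_2(t_{yy'})&=2\,\mathbf 1+\theta(y'+q+\theta|w|^2e_2).
\end{aligned}
$$
Choose $n$ large and then $\theta$ small, so that $|q|+\theta|w|^2\le\eta/6$ for every excursion.

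**Conclusion.** Suppose that $X$ has distortion at most $D$. At time $t_{yy}$, nodes 1 and 2 have equal profiles. Structural coherence lets us define
$$
\varphi(y)=X_1(t_{yy})/\theta=X_2(t_{yy})/\theta.
$$
Temporal coherence of node 1 gives the first line of (8). For an admissible pair, temporal coherence of the two nodes gives
$$
|X_1(t_{yy'})/\theta-\varphi(y)|\le\eta/3,\qquad|X_2(t_{yy'})/\theta-\varphi(y')|\le\eta/3,
$$
while faithfulness gives
$$
|X_1(t_{yy'})-X_2(t_{yy'})|/\theta\ge|y-y'|/D-\eta/3.
$$
Together these give the second line of (8), a contradiction. ∎

### C.4 Proof of Proposition 4

**Dimension $k+1$.** We first treat finitely many subspaces $E_1,\dots,E_N$, with orthonormal basis matrices $V_a$. As in [12], we maximise a product and use subharmonicity. Let $G\in\mathbb R^{(k+1)\times n}$ maximise
$$
\sum_{a=1}^N\log\det(V_a^\top G^\top GV_a)-\|G\|_F^2.
$$
The objective is upper semicontinuous, is finite for generic $G$, and tends to $-\infty$ at infinity, so a maximiser exists. Optimality under scaling gives $\|G\|_F^2=Nk$.

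Fix a unit vector $x\in E_1$, and perturb $G$ to $G+\xi x^\top$, where $\xi$ is standard Gaussian. The penalty increases by $k+1$ in expectation. For each $a$, choose an orthonormal basis $v_1,\dots,v_k$ of $E_a$ with $v_2,\dots,v_k\perp x$. The perturbed determinant is a positive constant times
$$
|Q_a(Gv_1+\langle x,v_1\rangle\xi)|^2,
$$
where $Q_a$ projects onto the plane orthogonal to $Gv_2,\dots,Gv_k$.

In a plane, the mean of $\log|\cdot|$ over the circle with centre $z$ and radius $h$ is $\log\max\{|z|,h\}$. So no log-determinant decreases in expectation. For $a=1$ we may take $v_1=x$, and the expected increase is at least $\mathbb E\log\chi_2^2-\log|Gx|^2$. Since $\mathbb E\log\chi^2_2>0$, maximality gives
$$
|Gx|\ge c_k:=e^{-(k+1)/2}.
$$
The same holds for every $E_a$. This is the bound of order $\sqrt N$ for snapshots quoted in Section 1.

Now approximate a $(k,L)$-path to within angle $\epsilon=c_k^2/(8kL)$ by $N\le2L/\epsilon$ subspaces. Then $\epsilon\|G\|\le\sqrt{2kL\epsilon}=c_k/2$. So $2G/c_k$ is feasible for the path, and its norm is $\lesssim_kL$.

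**Large dimension.** Let $W$ be the span of $\lceil2L\rceil$ subspaces which approximate the path to within angle $1/2$, so that $\dim W\le3kL$. Let $S$ be the image under $P_W$ of the unit vectors along the path. Its points have norm at least $1/2$. By (1) and Dudley's inequality, its Gaussian width satisfies $w(S)\lesssim\sqrt{k+\log L}$.

For a standard Gaussian $d\times n$ matrix $Z$ and a symmetric set $S$, the matrix deviation inequality [16, Section 9.1] states that
$$
\mathbb E\sup_{v\in S}\big||Zv|-\sqrt d\,|v|\big|\lesssim w(S).
$$
If $C$ is large enough, then $|Zv|\ge\sqrt d/4$ on $S$ with probability at least $2/3$. Also $\|ZP_W\|\lesssim\sqrt d+\sqrt{kL}$ with probability at least $2/3$. When both events hold, take $G=4ZP_W/\sqrt d$. ∎

## D Proof of Theorem 2

We use Bernstein's inequality in the following form [17]. Consider independent, centred, symmetric matrices of order at most $n$, each with norm at most $R$, whose variances sum to a matrix of norm at most $v$. With probability at least $1-n^{-5}$, their sum has norm $\lesssim\sqrt{v\log n}+R\log n$. By binomial approximation, this also holds for sums of independent centred Poisson variables multiplied by fixed matrices of norm at most $R$.

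In each half of the data, the bin counts are independent Poisson variables with means at most $\lambda_{\max}/(2M)$, and the estimates are $2M$ times the counts. The two halves are independent. Binning introduces a bias of at most $L_\lambda/M$ in each entry, and the unobserved diagonal, which we set to zero, contributes at most $\lambda_{\max}$ in norm.

Applying Bernstein's inequality with the matrices $e_ie_j^\top+e_je_i^\top$, and a union bound over bins, gives
$$
\sup_t\|\hat\Lambda'(t)-\Lambda(t)\|\lesssim e_n.
$$
By Assumption 2, the centred population matrix has row space $E(t)$. Wedin's $\sin\Theta$ theorem bounds the angle between $E(t)$ and its estimate by a constant times $e_n$ divided by the $k$th singular value. This angle is therefore at most $\delta$ for every $t$.

Consecutive kept subspaces are more than $4\delta$ apart, so the corresponding true subspaces are at least half as far apart as they are. The path joining the kept subspaces thus has length at most $2L$. Propositions 1 and 4 then give $|U^\top y|\ge1/D$ for all its unit vectors $y$. Every unit vector $x\in E(t)$ is within $5\delta$ of such a vector, so
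$$
|U^\top x|\ge1/D-5\delta=1/(2D).
$$

Finally, condition on the first half of the data, which fixes $U$. In each bin, each coordinate of $U^\top(\hat\Lambda''_i-\mathbb E\hat\Lambda''_i)$ is a centred Poisson sum with variance at most $2M\lambda_{\max}$ and coefficients at most $2M\|U\|_{2,\infty}$ in absolute value. The scalar case of Bernstein's inequality, with a union bound over the $ndM\le n^3$ choices, gives the two stochastic terms. The bias is at most $\sqrt n\,L_\lambda/M+\lambda_{\max}$. The total failure probability is at most $n^{-4}+n^{-2}\le1/n$. ∎
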